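# Exact Averaging in Anonymous Multi-Agent Systems That Never Close: Polynomial Latency and the Size of the Departure Handoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaging in open multi-agent systems with dynamic directed links in which arrivals and departures never stop. Nodes are anonymous, share a clock, address their out-neighbors separately, and hand off information when they leave. They know a bound $n$ on the number of active nodes, a bound $D$ on the flooding time, and a bound $C$ on the arrivals and departures in $D$ steps. Let $c=\min\{C,D\}$. For integer values in a fixed range, we give a deterministic algorithm that computes the exact average of the nodes active at regular sampling instants, with polynomial latency and messages of $O(c\log(nD/c))$ bits. We then prove that this size is optimal when $\max\{C,D\}\ge n$ and the three parameters exceed a constant. With shorter handoffs, no deterministic algorithm can even tell a low average from a high one, despite unlimited time, unlimited memory and a permanent leader. Randomization reduces the size to $O(\log(n/\delta))$ bits, with error probability $\delta$ per sample. Both algorithms extend to historical and sliding-window averages, at the cost of the counters these require.

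## 1 Introduction

In an open multi-agent system (OMAS), nodes join and leave while a computation is running. Averaging results for such systems mostly take one of two forms. Either the error is shown to stay bounded under churn [2,3], or the correct average is obtained once membership stops changing [5,6].

Hu, Johansson and Rikos [1] made this setting communication-efficient. Their nodes exchange integers over dynamic directed links, and a departing node hands two integers to a neighbor that stays. For the average of the active nodes they assume that the system eventually closes. For systems that remain open they consider the historical average over a finite pool of nodes. Their algorithms are randomized, and they leave convergence time and sliding windows for future work.

This leaves two basic questions. Can the average of the active nodes be computed exactly and quickly in a system that never closes? If so, how much must a departing node leave behind?

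**Main Contributions.** We answer both questions for anonymous synchronous nodes with announced departures and no processing delays. The parameters $n,C,D$ are known, $c=\min\{C,D\}$, and in this summary the values are integers in a fixed range.

- We give a deterministic algorithm, EAPC, that outputs the exact average at regular sampling instants (Theorem 1). Its latency is $O(nD)$ if $C\ge\min\{n,D\}$ and $O(n^2D/C)$ otherwise. Its messages have $O(c\log(nD/c))$ bits. The churn may be so high that no node stays for more than two steps.
- We prove that every deterministic algorithm needs handoffs of $\Omega(c\log(\min\{n,C\}D/c))$ bits, once $n,C,D$ exceed a constant (Theorem 2). This holds even for a coarse approximation of the active, historical or sliding-window average, with any delay. For the active average, the two bounds match when $\max\{C,D\}\ge n$ (Corollary 1).
- We give a randomized variant with latency $nD$, messages of $O(\log(n/\delta))$ bits and error probability $\delta$ (Theorem 3).
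- We extend both algorithms to historical and sliding-window averages (Corollary 2).

For example, let $C=D=n$, which allows one replacement per step on average. Deterministic averaging then needs $\Theta(n\log n)$ bits per message. In a closed network, or with randomization, $O(\log n)$ bits suffice. So under sustained churn, a deterministic anonymous algorithm cannot have the short handoff of [1].

**Paper Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the problems. Sections 5, 6 and 7 present the deterministic algorithm, the lower bound and the randomized algorithm. Section 8 treats other averages, and Section 9 concludes. The theorems are proved in the appendices.

## 2 Related Works

Gossip under random arrivals and departures is analyzed in [2], and stability of dynamic consensus in open systems in [3]. The work in [4] bounds from below the mean square error of any estimate of the current average. That limitation comes from the delay of information. Ours comes from message size and holds for every delay. The algorithms in [5,6] preserve sums across departures in directed networks and converge asymptotically after the last change of membership.

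Much more is known for closed anonymous dynamic networks. History trees give exact averages in linear time with long messages [7,9]. With leaders they also give optimal terminating counting in directed networks [8]. Exact computation is possible even with one-bit messages [10]. The closest algorithm to ours is that of Castronuovo, Dennunzio and Margara [11], which computes exact frequencies in closed undirected networks in $O(nD)$ steps with logarithmic messages. These methods refine a partition of a fixed node set, so they can be interrupted by at most $n-1$ splits. There is no such bound on the splits among the nodes of an open system.

Like [11], we repeatedly compare the sizes of two classes or split one of them, and we count phases with a potential. The use of port sequences to compare anonymous nodes goes back to views [12]. We apply these ideas to tokens that outlive their holders, and we add a naming procedure whose message size adapts to the churn. The randomized variant uses the standard device of flooding the least identifier [13].

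The closest lower bounds are those of Langberg, Schwartz and Bruck [14] for broadcasting with termination and for labeling in closed anonymous digraphs. Their bandwidth bound for acyclic graphs concerns protocols that conserve a commodity, as in credit recovery [15]. Theorem 2 assumes no such structure. One step of its proof adapts the fooling-set argument for the greater-than function [16].

**Table 1.** Comparison for values in a fixed range. All rows except the first allow links that change at every step.

| Work | Membership | Links | Output | Time | Message bits |
|---|---|---|---|---|---|
| [5,6] | eventually closed | directed | asymptotic | not finite | real numbers |
| QAOD [1] | eventually closed | directed | rounded | no bound given | quantized |
| QAIOD [1] | open, finite pool | directed | rounded, historical | no bound given | quantized |
| [11] | closed | undirected | exact | $O(nD)$ | $O(\log n)$ |
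| Theorem 1 | always open | directed | exact, delayed | $O(nD)$ or $O(n^2D/C)$ | $O(c\log(nD/c))$ |
| Theorem 3 | always open | directed | exact with probability $1-\delta$, delayed | $nD$ | $O(\log(n/\delta))$ |

## 3 Notation and Background

**Notation.** Logarithms are to base two, and $[r]=\{1,\dots,r\}$.

### 3.1 OMAS with Dynamic Communication Links

At time $k=0,1,\dots$ the network is a digraph $\mathcal G[k]=(\mathcal V[k],\mathcal E[k])$ on a nonempty set of active nodes. Step $k$ leads from time $k$ to time $k+1$. As in [1], the *remaining* nodes are $\mathcal R[k]=\mathcal V[k]\cap\mathcal V[k+1]$. The other nodes of $\mathcal V[k]$ *depart* at step $k$, and the other nodes of $\mathcal V[k+1]$ *arrive* at step $k$. The total number of nodes may be infinite. A node that returns is regarded as a new node, so each node $v_j$ is active during one interval $I_j$. It has a value $x_j\in\{0,\dots,K\}$, where $K\ge1$.

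**Assumption 1.** At step $k$, an active node knows $k$ and whether it departs. It has one *port* for each out-neighbor in $\mathcal R[k]$. The ports are numbered $1,2,\dots$ arbitrarily at each step. The node may send a separate message on each port, and the messages arrive within the step.

This is the communication model of the delay-free algorithms in [1]. A message sent by a departing node is a *handoff*.

Nodes are anonymous. The *history* of a node consists of its inputs, its arrival time, and, for each step, its number of ports, its departure status and the multiset of messages it received. In a deterministic algorithm, all nodes compute their messages and outputs by the same function of their history.

### 3.2 Flooding Time and Churn

A *journey* is a sequence of nodes $u_k,u_{k+1},\dots,u_{k'}$ such that $u_k\in\mathcal V[k]$ and each $u_{i+1}$ belongs to $\mathcal R[i]$ and is either $u_i$ or an out-neighbor of $u_i$ at step $i$. Let $F_u[k,k']$ be the set of endpoints of such journeys with $u_k=u$, and put
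$$F[k,k']=\bigcup_{u\in\mathcal V[k]}F_u[k,k'].$$
These are the nodes that can have heard anything from time $k$. A node that has just arrived is not among them.

**Assumption 2.** For all $k$ and $u\in\mathcal V[k]$, we have $F_u[k,k+D]=F[k,k+D]\ne\emptyset$.

**Assumption 3.** At most $n$ nodes are active at any time. Any $D$ consecutive steps contain at most $C$ arrivals and at most $C$ departures.

The bounds $n\ge2$, $C\ge1$ and $D\ge1$ are known to the nodes. We write
$$c=\min\{C,D\},\qquad \beta=c\log(nD/c).$$
The expression for $\beta$ is concave in $c\in[1,D]$ and is at least $\log(nD)$ at both endpoints. Hence $\beta\ge\log(nD)$.

Assumption 2 says that, after $D$ steps, a node has heard from all of $\mathcal V[k]$ or from none of it. It implies the handoff condition of [1], namely that every departing node has a port. In a closed $T$-jointly strongly connected network it holds with $D=nT$. It also allows complete turnover. For instance, it holds with $D=2$ if nodes arrive at every step, each stays for two steps, and each departing node is linked to all remaining ones.

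**Remark 1 (Union graphs are not sufficient).** Assumption 9 of [1] asks instead for strongly connected union graphs. Let $v_1$ and $v_2$ be always active, with values $0$ and $6$. Let $v_3$ have value $0$ and repeat the following pattern: two steps linked both ways with $v_1$, one step inactive, two steps linked both ways with $v_2$, one step inactive. That assumption and the handoff condition both hold. Under QAIOD, however, $v_3$ hands back all its mass before each departure. So $v_1$ outputs $0$ forever, while the historical average is $2$. Theorem 3 of [1] therefore needs an additional hypothesis. This is why we state connectivity in terms of journeys.

## 4 Problem Formulation

Let $q[k]$ be the average of $x_j$ over $\mathcal V[k]$. We use a strong problem for the algorithms and a weak one for the lower bound.

**Problem E (exact averaging with latency $\Delta$).** At time $t$, each node $v_j\in\mathcal V[t]$ is given an integer *mass* $(y_j,z_j)$. Here $0\le y_j\le Kz_j$ and $1\le\sum_jz_j\le Z$, with $K$ and $Z$ known. At time $t+\Delta$, every node of $F[t,t+\Delta]$ must output the rational number
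$$\frac{\sum_j y_j}{\sum_j z_j}.$$

With masses $(x_j,1)$ and $Z=n$, this ratio is $q[t]$. Solving Problem E at $t=0,\Delta,2\Delta,\dots$ thus reports the exact average at every sampling instant.

**Problem Q (quantized averaging with any delay).** For all sufficiently large $k$, every node that stays active forever must output $\lfloor q[k']\rfloor$ or $\lceil q[k']\rceil$ for some $k'\le k$.

Repeated solution of Problem E solves Problem Q.

**Remark 2 (Necessity of Assumption 2).** Suppose that $v\in F[t,t+\Delta]\setminus F_u[t,t+\Delta]$ for some $u\in\mathcal V[t]$. With all $z_j=1$, changing the mass $y$ of $u$ changes the ratio but not the history of $v$. So Problem E can be solved for all such masses, with at least one node producing an output, only if Assumption 2 holds at time $t$ with $D=\Delta$.

## 5 Deterministic Exact Averaging under Perpetual Churn

### 5.1 The Algorithm

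Fix the start time $t$. The *participants* at time $k$ are the nodes of $F[t,k]$. Each participant sends a message on every port at every step, so a node becomes a participant when it first receives one. Every message carries a *common record*. It contains the current position in the algorithm and the results of the floods of the current phase. A new participant adopts this record.

**Flooding Strategy.** Some participants contribute items from an ordered set. For $D$ steps, every participant forwards the least and the greatest item it has seen.

**Token Strategy.** A *token* is a mass together with an integer *color*. Its *class* is the triple (color, $y$, $z$), and classes are ordered lexicographically. A token stays at its node until that node departs, and is then sent on port 1. Tokens that meet at a node *merge* into one. The merged token has the sum of the masses and the least of the colors.

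The algorithm runs in phases. The *constituents* of a token are the tokens, as they were at the start of the phase, from which it has been formed. Each token stores the least and the greatest class among its constituents, with their multiplicities.

**Naming Strategy.** This procedure starts from a nonempty set $S$ of participants, called *sources*, which take the *short name* $0$. Its basic operation is a *growth* of $D$ steps. In step $\tau$ of a growth, a node with name $\nu$ proposes the name $\nu(\tau,p)$ on port $p$. An unnamed node that receives proposals adopts the least one. Each appended pair is a *hop*, and a name with at least one hop is *long*.

If $C\ge\min\{n,D\}$, the procedure is a single growth.

Otherwise, put $h=3C$ and repeat the following stage of $2D$ steps for $i=1,2,\dots$

1. The first $D$ steps are a growth in which names with $h$ hops are not extended.
2. Throughout the stage, each participant forwards a list of the $h$ least long names it knows. It knows its own long name, the entries of the lists it has received, and the long prefixes of these. Names are ordered by number of hops and then lexicographically.
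3. At the end of the stage all participants hold the same list $\Lambda$ (Lemma 2). If $|\Lambda|<h$, the procedure stops. Otherwise a node whose long name has rank $j$ in $\Lambda$ takes the short name $(i,j)$. All long names and lists are then erased.

The *naming time* is the end of the last growth.

**Comparison Strategy.** Let $A$ and $B$ be two classes present at the start of the phase, regarded as sets of tokens. Suppose that each token knows the numbers $\mu_A$ and $\mu_B$ of its constituents in them. These numbers add when tokens merge. $\mathrm{Test}(A,B)$ has three steps.

1. Run the naming procedure, with the holders of tokens with $\mu_A\ge1$ as sources. At the end of each growth, every token with $\mu_B\ge1$ records the name of its holder. A merged token keeps the least of the recorded names.
2. The tokens with $\mu_B\ge1$ flood the pairs (recorded name, $\mu_B$).
3. The test *passes* if the least and the greatest pair are equal and have second entry $1$. Otherwise it *fails*, and the tokens that hold the least reported name take the phase number as their color.

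Names are erased after each test.

> **Algorithm 1: EAPC (Exact Averaging under Perpetual Churn)**
>
> **Input.** The bounds $n,C,D,K,Z$ and the masses at time $t$.
>
> **Initialization.** Each node with $z_j\ge1$ creates a token with mass $(y_j,z_j)$ and color $0$.
>
> **Iteration.** In phase $1,2,\dots$:
> 1. Flood the classes of the tokens. Let $A$ be the least class and $B$ the greatest, and let $(y_B,z_B)$ be the mass of a token of $B$.
> 2. If $A=B$, write $y_B/z_B$ in the common record and start no further phase.
> 3. Each token determines $\mu_A$ and $\mu_B$. Run $\mathrm{Test}(A,B)$ and, if it passes, $\mathrm{Test}(B,A)$.
> 4. If both tests pass, each token adds $(\mu_A-\mu_B)(y_B,z_B)$ to its mass. Tokens with $z=0$ are deleted.
>
> **Output.** At time $t+\Delta$, each participant outputs the recorded ratio.

**Intuition.** A sequence of times and ports leads from one node to at most one node. So if all tokens of $B$ receive the same name from sources in $A$, then $|B|\le|A|$. When both tests pass, the classes have equal size, although no node knows that size. Class $B$ can then delete its mass while class $A$ creates the same amount. The mass does not travel along any link, so the network cannot delay it. Progress is measured on at most $n$ tokens, regardless of how many nodes carry them.

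### 5.2 Correctness Analysis of EAPC

**Theorem 1.** *Let Assumptions 1–3 hold. Put $\lambda=1$ if $C\ge\min\{n,D\}$, and $\lambda=\lceil4n/C\rceil$ otherwise. EAPC solves Problem E deterministically with latency $\Delta=25\lambda nD$. Each message, and the state a node keeps between steps apart from the clock, has*
$$O\big(c\log(nD/c)+\log(KZ)\big)$$
*bits.*

**PROOF.** See Appendix A. $\square$

## 6 A Lower Bound on the Size of the Handoff

An *activity average* is a quotient
$$\frac{\sum_j w(I_j)\,x_j}{\sum_j w(I_j)},$$
where $w\ge0$ is a function of the activity interval and the denominator is finite and positive. The active, historical, sliding-window and recency-weighted averages, at any time, are all of this form. A *leader* is a node that is always active and has a special flag in its input.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and $N_0$ with the following property. Let $n,C,D\ge N_0$. Consider any deterministic algorithm whose handoffs have at most*
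$$\gamma\,c\,\log\frac{\min\{n,C\}\,D}{c}$$
*bits. Its other messages, its memory and its running time may be unlimited. Then there are two networks satisfying Assumptions 1–3, each with a unique leader and values in $\{0,K\}$, such that:*

1. *the leader has the same history in both networks at all times;*
2. *every activity average is at most $\varepsilon K$ in the first network and at least $(1-\varepsilon)K$ in the second.*

**PROOF.** See Appendix B. $\square$

**Corollary 1.** *Fix $K\ge3$. Let $n,C,D$ exceed a sufficiently large absolute constant, and let $\max\{C,D\}\ge n$. The least message size with which a deterministic algorithm solves Problem Q under Assumptions 1–3 is*
$$\Theta\big(c\log(nD/c)\big).$$
*The same holds for exact computation of $q[t]$ at regular sampling instants.*

**PROOF.** Theorem 1 with $Z=n$ gives the upper bound. For the lower bound, apply Theorem 2 with $\varepsilon=1/4$. Since $\lceil K/4\rceil<\lfloor3K/4\rfloor$, no output is valid in both networks. If $C\ge n$, the two bounds have the same form. If $C<n\le D$, then $c=C$, and the logarithm in Theorem 2 is $\log D\ge\frac12\log(nD/c)$. $\square$

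**Remark 3 (Intuition of Theorem 2).** A permanent node sends one message into a tree of short-lived nodes. The tree has more branches than there are possible handoffs, and this is used twice. First, several branches end in the same handoff, which produces nodes with identical histories. Second, the part of a tree to the left of a branch produces the same handoff for two different branches. The part between these two branches can then be diverted to another node, and the sender sees no difference. The network can thus deliver any number of copies of a message, up to a chosen constant, without the sender learning that number. This hides how many nodes hold each value.

## 7 Randomized Exact Averaging with Short Messages

Random colors make the comparisons unnecessary.

> **Algorithm 2: Randomized EAPC**
>
> **Initialization.** As in EAPC, except that each token draws its color independently and uniformly from $[\lceil n^2/\delta\rceil]$.
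>
> **Iteration.** As in EAPC, except that both tests are omitted and regarded as passed.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 solves Problem E with latency $nD$. Its messages have $O(\log(nKZ/\delta))$ bits, for every value of $C$. The network after time $t$ may depend on the colors drawn.*

**PROOF.** See Appendix C. $\square$

## 8 Application: Historical and Sliding-Window Averages

Consider sensors that are continually deployed and retired, and whose readings remain relevant after they leave. For $t_0\le t$, let $q[t_0,t]$ be the average over the nodes active at some time in $[t_0,t]$.

**Corollary 2.** *Under Assumptions 1–3, EAPC computes $q[t_0,t]$ exactly at time $t+\Delta$, with $Z=n+C\lceil(t-t_0)/D\rceil$. This requires one extra register of $O(\log(KZ))$ bits in each node and each handoff between times $t_0$ and $t$. Algorithm 2 does the same with probability at least $1-\delta$.*

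**PROOF.** Each node active at time $t_0$, and each later arrival, sets its register to $(x_j,1)$. A departing node sends its register on port 1, and the receiver adds it to its own. At time $t$, the registers sum to the total value and the number of the nodes active during $[t_0,t]$. Use them as the masses in Problem E. $\square$

The choice $t_0=0$ gives the historical average. A window whose length $W$ is a multiple of $\Delta$ can be reported at every sampling instant with $W/\Delta+1$ registers.

In the finite pool of [1], a returning node remembers that it has been counted. It can then start with the register $(0,0)$, and $Z$ is the size of the pool. If every node that ever participates has been active by time $\iota$, all outputs of EAPC from time $\iota+2\Delta$ on equal the final historical average.

## 9 Conclusions

Exact averaging does not require an open system to close. It is possible with polynomial latency at any churn rate, provided that departures are announced and the flooding time is bounded. For deterministic anonymous nodes the cost appears in the handoff. Its size grows almost linearly with the churn per flooding time, until the churn reaches one event per step. Randomization removes this cost.

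Several questions remain. Our bounds need not match when both $C$ and $D$ are much smaller than $n$, and we do not claim that the latencies are optimal. The lower bound uses networks that are disconnected at individual steps, and nodes that keep no state from earlier visits. It does not apply to nodes with unique identifiers. We have not treated processing delays or unknown parameters.

## APPENDICES

## A Proof of Theorem 1

Assumption 2 has the following consequence:

$(\ast)$ *If $t\le k$ and $k'\ge k+D$, then every participant at time $k$ has a journey to every participant at time $k'$.*

Indeed, equality of the sets $F_u[k,\cdot]$ at time $k+D$ persists at later times, and $F[t,k']\subseteq F[k,k']$. All nodes on a journey that starts at a participant are participants.

**Lemma 1.** *At the end of a flood, every participant knows the least and the greatest contributed item.*

**PROOF.** By $(\ast)$, a contributor of the least item has a journey to every participant. The item is never discarded along it. The same holds for the greatest item. $\square$

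**Lemma 2.** *The naming procedure ends simultaneously at all participants within $\lambda D$ steps. At the naming time every participant has a name, and no name is held by more than $|S|$ nodes. The procedure uses $O(\beta)$ bits per message and per node.*

**PROOF.** *Multiplicity.* The short name $0$ has $|S|$ holders. In a growth, each holder of $\nu$ proposes $\nu(\tau,p)$ to at most one node. So $\nu(\tau,p)$ is adopted by no more nodes than hold $\nu$. A short name $(i,j)$ replaces a single long name. By induction, every name has at most $|S|$ holders.

*The case $C\ge\min\{n,D\}$.* A named node makes a proposal on every port. By $(\ast)$, all participants are therefore named after $D$ steps.

A name with $i$ hops has passed through $i+1$ distinct nodes, and at most $n+C$ nodes are active during the growth. So every name and proposal has at most $h_0=\min\{D,n+C\}$ hops. In the present case $c\le h_0\le2c$. The step numbers in a name increase strictly, so the number of possible names is at most
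$$n^{h_0}\sum_{i\le h_0}\binom Di\le\Big(\frac{enD}{h_0}\Big)^{h_0}.$$
Its logarithm is at most $2c\log(enD/c)=O(\beta)$.

*The case $C<\min\{n,D\}$.* Consider a stage at whose start some participant has a short name. This is true of the first stage.

Every long prefix of an adopted name has itself been adopted, so the lists contain only adopted names. Let $\Lambda$ consist of the $h$ least long names adopted in the stage, or of all of them if there are fewer. A name in $\Lambda$ is never dropped from a list. It is adopted at least $D$ steps before the stage ends. By $(\ast)$, every participant ends the stage with the list $\Lambda$.

Suppose that $|\Lambda|<h$. Then no adopted name has $h$ hops, since such a name has $h$ long prefixes. The limit on hops thus had no effect. By $(\ast)$, every participant was named at the end of the growth.

Suppose that $|\Lambda|=h$. Then at least $3C$ nodes that had no short name adopted names in $\Lambda$. At most $2C$ nodes depart during the stage, so the next stage also starts with a short name present. Each of these nodes has either departed or taken a short name, so it is not counted again in a later stage. At most $n+2iC$ nodes are active during the first $i$ stages. If all $i$ stages have $|\Lambda|=h$, then $3iC\le n+2iC$, that is, $i\le n/C$. The procedure therefore ends within $2D(n/C+1)\le\lambda D$ steps.

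A short name or a hop takes $O(\log(nD))$ bits, so a name takes $O(C\log(nD))$ bits. A list is closed under long prefixes, because prefixes come earlier in the order. Each entry can thus be written as one hop together with either a short name or a pointer to an earlier entry. So a list also takes $O(C\log(nD))$ bits. Finally, $c=C$ and $nD/c\ge\max\{n,D\}\ge\sqrt{nD}$, which gives $C\log(nD)\le2\beta$. $\square$

By Lemmas 1 and 2, every decision about the course of the algorithm is common to all participants. Tokens are held by participants, and no token is lost, because every departing node has a port.

**Lemma 3.** *If $\mathrm{Test}(A,B)$ passes, then $|B|\le|A|$. If it fails and no tokens merge during the phase, then a nonempty proper subset of $B$ receives a new color.*

**PROOF.** There are between $1$ and $|A|$ sources. Suppose that the test passes. At the start of its flood no token has two constituents in $B$. Merges are permanent, so the same was true at the naming time. The constituents in $B$ were therefore at $|B|$ distinct nodes, and each has kept the name recorded there. All these names are equal, so Lemma 2 gives $|B|\le|A|$.

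If no tokens merge, all flooded pairs have second entry $1$. A failure then means that the recorded names are not all equal. The phase number has not been used as a color before. $\square$

**Lemma 4.** *The total mass is constant, and every token satisfies $z\ge1$ and $0\le y\le Kz$. The algorithm has at most $5n$ phases.*

**PROOF.** Merging and recoloring preserve the first two properties. Step 4 is executed only if $|A|=|B|$, by Lemma 3. It changes the total mass by $(|A|-|B|)(y_B,z_B)=0$. Afterwards, the mass of a token is the sum of the masses of its constituents outside $B$, plus $\mu_A(y_B,z_B)$. So the inequalities are preserved, except for tokens formed only from members of $B$. These have mass $(0,0)$ and are deleted.

Let $N$ and $\kappa$ be the numbers of tokens and of classes at the start of a phase, and put $\Phi=5N-\kappa$. Then $4\le\Phi<5n$. Consider a phase with $A\ne B$, in which merging reduces the number of tokens by $M$. At most $2M$ of the initial tokens take part in a merge. A class other than $A$ and $B$ survives the phase if one of its members takes part in none. Hence $\kappa$ decreases by at most $2M+2$. There are three cases.

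- If $M\ge1$, then $\Phi$ decreases by at least $5M-(2M+2)\ge1$.
- If $M=0$ and both tests pass, the tokens of $B$ are deleted, and $\Phi$ decreases by at least $3$.
- If $M=0$ and a test fails, $N$ is unchanged and $\kappa$ increases by one, by Lemma 3.

So $\Phi$ decreases in every phase with $A\neq B$, and there are at most $5n-1$ such phases. $\square$

In the last phase $A=B$, so all tokens had the mass $(y_B,z_B)$ at its start. By Lemma 4, $y_B/z_B$ is the required ratio. A phase takes at most $D+2(\lambda D+D)\le5\lambda D$ steps. The ratio is therefore in the common record by time $t+25\lambda nD$.

A message or a node state contains at most one list and a constant number of names, classes and counters. Masses take $O(\log(KZ))$ bits by Lemma 4. Colors and counters take $O(\log(nD))=O(\beta)$ bits. Lemma 2 now gives the size bound. $\square$

## B Proof of Theorem 2

Let $b$ be the integer part of the bound on the handoff size. We may assume that it holds for every history. Indeed, truncating longer handoffs does not change any execution on a network that satisfies the assumptions. There are then fewer than $2^{b+1}$ possible handoffs, counting silence as the empty string.

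Put $m=\lceil4/\varepsilon\rceil\ge9$. The construction has positive integer parameters $\ell,s,d$, and we put $r=sd$. In Section B.5 we choose them so that
$$r^\ell\ge m\,2^{b+1}.\tag{B.1}$$

Time is divided into *periods* of $2\ell+4$ *blocks*, and each block has $s$ steps. A period thus has $P=(2\ell+4)s$ steps. There are $m+2$ permanent nodes, called *owners*. All other nodes are *relays*. A relay belongs to one owner and has that owner's value. It is active during consecutive whole blocks of one period. The only links are those described below.

### B.1 Components

A **splitter** is active for two blocks. It receives at most one message in the first block. In each step of the second block it has $d$ ports. It therefore sends $r$ messages, which we number by step and then by port.

A **forwarder** is active for two blocks. It has one port in its last step and none before. Its only message is a handoff.

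A **pool** consists of $d$ nodes active in blocks $1,\dots,2\ell+3$ and one forwarder active in blocks $2\ell+3$ and $2\ell+4$. To send a message to the pool is to connect its port, say port $p$, to the $p$-th of the $d$ nodes. These nodes hand off to the forwarder in their last step. The handoff of the forwarder is the *output* of the pool.

A **tree** starts from a splitter, its root, which has the empty address. The $j$-th message of the splitter with address $\sigma$ has address $\sigma j$. If a node with address $\sigma j$ is present, it receives this message and no other, and its two blocks come one block later than those of its parent.

Fix the blocks of the root, its value, and the message it receives together with the time of receipt. By induction on the length of the address, *each message of the tree is then determined by its address*. It does not depend on which other nodes are present.

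### B.2 Cuts

Consider a tree whose root is active in blocks $\ell+2$ and $\ell+3$. Order $[r]^\ell$ lexicographically. For $\alpha\le\omega$ in $[r]^\ell$, define $\mathrm{Cut}(\alpha,\omega)$ as follows.

The splitters present are those whose addresses are proper prefixes of $\alpha$ or of $\omega$. Consider a message that is sent by one of them and is not addressed to another. All extensions of its address to length $\ell$ lie in just one of the sets
$$\{\sigma:\sigma<\alpha\},\qquad\{\sigma:\alpha\le\sigma<\omega\},\qquad\{\sigma:\sigma\ge\omega\}.$$
The message is sent to the *left*, *middle* or *right* pool accordingly. The middle pool is present only if $\alpha<\omega$, and it then receives the message with address $\alpha$. All splitters have departed by the end of block $2\ell+2$.

**Lemma 5.** *There are $\alpha<\omega$ such that $\mathrm{Cut}(\alpha,\omega)$ and $\mathrm{Cut}(\omega,\omega)$ have the same left output and the same right output.*

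**PROOF.** In $\mathrm{Cut}(\alpha,\omega)$, the left pool receives exactly the messages with addresses $\alpha_1\cdots\alpha_{i-1}j$, where $i\le\ell$ and $j<\alpha_i$. The right pool receives exactly the message with address $\omega$ and those with addresses $\omega_1\cdots\omega_{i-1}j$, where $i\le\ell$ and $j>\omega_i$. The address of a message determines its content, its time and its port. So the left output is a function $L(\alpha)$ of $\alpha$ alone, and the right output is a function of $\omega$ alone. By (B.1), $L(\alpha)=L(\omega)$ for some $\alpha<\omega$. $\square$

We call these two cuts *open* and *closed*, respectively.

### B.3 Channels

**Lemma 6.** *Fix a period and the history of an owner at its start. There are arrangements $\Gamma_0,\dots,\Gamma_m$ of relays, called channels, and a message $\zeta$, with the following properties.*

1. *The channel gives the owner the same ports and the same messages for every $\Gamma_j$.*
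2. *In the last step, $\Gamma_j$ delivers one copy of $\zeta$ to each of $j$ other owners, its targets, and delivers nothing else to other owners.*
3. *Within the period, the owner has a journey to every target. Every relay, from any time at which it is active, has a journey to the owner or to a target.*
4. *For every interval $I$, the number of relays of $\Gamma_j$ with activity interval $I$ lies between $\pi(I)$ and $2\pi(I)$. Here $\pi$ depends only on $m,\ell,s,d$ and the period.*
5. *A channel has at most $8m(d+\ell)$ relays. At most $12md$ of them are active at once.*

**PROOF.** In the last step of block 1, the owner has one port. It leads to the root of a *first tree*, which is active in blocks 1 and 2. In this tree the nodes of depth less than $\ell$ are splitters. Those of depth $\ell$ are forwarders, active in blocks $\ell+1$ and $\ell+2$.

The handoff of such a forwarder is determined by its address. By (B.1), there are $m$ distinct addresses in $[r]^\ell$ that give the same handoff. Include these $m$ forwarders and their ancestors. Send every other message of the included splitters to one pool. At each depth less than $\ell$, add splitters that receive nothing and send everything to this pool, until that depth has exactly $m$ splitters.

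Each of the $m$ forwarders hands off to the root of its own *second tree*, which is active in blocks $\ell+2$ and $\ell+3$. These $m$ roots have identical histories. Lemma 5 therefore gives one open cut and one closed cut that serve for all of them.

In $\Gamma_j$, use the open cut in $j$ of the second trees and the closed cut in the others. The pool of the first tree and all left and right pools send their outputs to the owner. The $j$ middle pools send their outputs to the $j$ targets, one each.

Lemma 5 gives property 1. The middle pools have identical histories, which gives property 2.

The path to a forwarder of the first tree, followed by the path with address $\alpha$ and the middle pool, is a journey from the owner to a target. Every relay hands off to an owner or to a relay that departs later. This proves property 3.

A closed cut has one splitter at each depth and two pools. An open cut has one or two splitters at each depth and three pools. Property 4 follows, with $\pi$ counting the relays of $\Gamma_0$.

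There are at most $3m+1\le4m$ pools, with at most $2d$ nodes each. The trees have at most $m(\ell+1)+2m\ell\le4m\ell$ nodes, of which at most $4m$ are active at once. This proves property 5. $\square$

### B.4 The Two Networks

Divide the owners into three groups, indexed modulo 3. Group $O_0$ consists of the leader, which has value $0$. The members of $O_1$ have value $0$, and those of $O_2$ have value $K$. The sizes $(|O_0|,|O_1|,|O_2|)$ are $(1,m,1)$ in the first network and $(1,1,m)$ in the second.

In each period, one member of $O_i$ uses the channel $\Gamma_{|O_{i+1}|}$, with the members of $O_{i+1}$ as targets. The members of $O_i$ take this role in cyclic order. The others use $\Gamma_0$.

**Equal histories.** We claim that at the start of every period, all members of $O_i$, in both networks, have one common history. This holds at time $0$. Suppose that it holds at the start of a period. Apply Lemma 6 once to the common history of each group $O_i$, obtaining channels and a message $\zeta_i$, and use these channels in both networks. Each member of $O_i$ receives the same messages from its own channel. It also receives exactly one copy of $\zeta_{i-1}$, and nothing else. The claim thus holds for the next period. This defines both networks for all time and proves statement 1 of the theorem.

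**Averages.** Fix the weight function of an activity average. Let $w_0$ be the total weight of one owner and its relays if it used $\Gamma_0$ in every period. By property 4, each owner and its relays have total weight between $w_0$ and $2w_0$. The group of size $m$ therefore carries weight at least $mw_0$, and the other two owners carry at most $4w_0$. Their share is at most $4/(m+4)\le\varepsilon$. The group of size $m$ has value $0$ in the first network and $K$ in the second. This proves statement 2.

**Flooding time.** Let $u\in\mathcal V[k]$, and let $k_1\le k+P$ be the first start of a period after time $k$. By property 3, $u$ has a journey to some owner at time $k_1$. A member of $O_i$ reaches all of $O_{i+1}$ within $|O_i|$ periods. Hence $u$ has reached all owners at time $k_2=k_1+(m+2)P$. The relays active at time $k_2$ have just arrived, so they are not in $F[k,k_2]$. Thus $F_u[k,k_2]$ is the set of owners, for every $u$. Assumption 2 follows whenever
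$$(m+3)P\le D.\tag{B.2}$$

### B.5 Choice of Parameters

Put $a=160m^3$, $N_0=4a^2$ and $\gamma=1/(8a)$, and choose
$$\ell=\Big\lfloor\frac ca\Big\rfloor,\qquad d=\Big\lfloor\frac{\min\{n,C\}}a\Big\rfloor,\qquad s=\Big\lfloor\frac{D}{(m+3)(2\ell+4)}\Big\rfloor .$$
We have $\ell,d\ge1$. Since $(m+3)(2\ell+4)\le12m\ell\le D$, also $s\ge1$. Condition (B.2) holds by the choice of $s$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
$$P\ge\frac D{4m},\qquad s\ge\frac{aD}{24mc},\qquad \ell\ge\frac c{2a},\qquad d\ge\frac{\min\{n,C\}}{2a}.$$

There are at most $2m$ owners. By property 5, at most $2m(12md+1)\le26m^2d\le n$ nodes are active at once. Each period has at most $16m^2(d+\ell)$ relays. The relays that arrive in $D$ consecutive steps belong to at most $4m+2\le5m$ periods, and so do those that depart. Each of the two numbers is therefore at most
$$80m^3(d+\ell)\le160m^3C/a=C.$$
So Assumption 3 holds.

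It remains to verify (B.1). Put $\xi=\min\{n,C\}D/c$, so that $\xi\ge4a^2$. Then $r=sd\ge\xi/(48m)\ge\sqrt\xi$. Since $b\le\frac c{8a}\log\xi$ and $c\ge a^2$,
$$\ell\log r\ \ge\ \frac c{4a}\log\xi\ \ge\ b+\frac c{8a}\log\xi\ \ge\ b+\frac a8\ \ge\ b+1+\log m .$$
This is (B.1), and the proof is complete. $\square$

**Remark 4 (Bidirectional links).** A bound of $\Omega(c\log\min\{n,C\})$ bits holds even if every link is bidirectional. Let each splitter send only in its last step, so that $r=d\ge\sqrt{\min\{n,C\}}$. Every link then leaves a departing node, except the link from an owner to the root of its first tree. The reverse of a link that leaves a departing node is not a port. The reverse of the owner's link carries a message from a root that has not yet received anything, and this message is the same in all channels $\Gamma_j$. The proof goes through with $\xi=\min\{n,C\}$.

## C Proof of Theorem 3

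There are at most $n$ tokens at time $t$. Their colors are distinct with probability at least $1-\binom n2\delta/n^2\ge1-\delta$. Assume that they are. The rest of the argument holds for every network that satisfies the assumptions.

A merged token keeps one of the colors of its parts, so the colors remain distinct. Hence $|A|=|B|=1$ in every phase, and the mass invariants of Lemma 4 hold. In a phase with $A\ne B$, either some tokens merge or the token of $B$ is deleted. There are therefore at most $n$ phases, of $D$ steps each. The last one yields the required ratio.

The position in the algorithm can be read from the clock. A message thus contains only a constant number of colors, masses and multiplicities, which take $O(\log(nKZ/\delta))$ bits. We give these fields fixed widths, so that the size bound also holds when colors collide. $\square$
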